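# Limits of inferring gene networks with intrinsic noise from a single induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-sectional data can hide the forces that drive a biological process. We ask how much of this ambiguity remains when the noise is molecular, and therefore tied to the force. We study one experiment in which the basal transcription rates of $d$ genes are shifted at time zero. For the chemical master equation with known degradation rates and an everywhere positive initial distribution, we prove that every nonlinear network is determined by its exact time course, for almost every shift of $d-1$ genes. An example shows that $d-2$ genes do not suffice. We then count the cells needed for linear networks started at steady state, with known shift, known degradation rates and bounded parameters. In the linear noise approximation, any estimator needs order $d^2$ cells in the worst case, for every shift with entries between 1 and 2. For most such shifts, an explicit estimator attains this order up to logarithms, without sparsity and at any reaction volume. Under additive noise, the networks in our lower bound have identical marginals.

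## I. Introduction

Transcripts are made and destroyed one molecule at a time, so the reactions that regulate a gene also set the size of its fluctuations. Single-cell sequencing records these fluctuations but destroys the cell. The data are therefore independent samples from the marginals $p_t$, and different dynamics can share the same marginals [2]. If the diffusion tensor is held fixed, a force $h$ can be added without changing them whenever

$$\nabla\cdot(h\,p_t)=0\quad\text{for all }t. \tag{1}$$

Maddu, Chardès and Shelley [1] introduced probability flow inference (PFI) to fit forces under realistic noise models. For Ornstein–Uhlenbeck processes, they showed that regularization selects a unique solution. In the isotropic case they also found which non-conservative forces are lost, and computed the sampling variance. Their experiments show that chemical Langevin noise improves network recovery, but their theory assumes a fixed diffusion tensor. It leaves open what can be recovered under molecular noise, and from how many cells.

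Later work has sharpened the identifiability question. Guan et al. [3] characterized the initial laws that identify all linear models with additive noise, and proved identifiability for generic parameters. Nguyen and Malysheva [4] gave rank conditions for nonlinear forces with known diffusion. Yu and Li [5] proved that each sufficiently regular elliptic diffusion is identified from a comeager set of initial densities. That set need not contain the density from which an experiment starts. For steady-state data with additive noise, Zweig et al. [6] showed that a generic interaction matrix of rank $r$ needs about $r$ shift interventions, and Salehkaleybar [7] studied one intervention per component of the network. That fluctuations help to identify kinetic parameters is an older idea [8], studied for specified reaction networks in [9]. Non-Gaussian driving noise plays a related role in [10].

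Here we fix both the network and the initial distribution, and require only the induction strengths to be generic. We prove that one induction then determines an arbitrary nonlinear network, and we find the exact number of genes that must be induced to guarantee this. The corresponding statement for additive noise is false.

We then turn to linear networks. We show that two steady states generically suffice for uniqueness. For a sampled time course, we prove a lower bound of order $d^2$ cells and an upper bound that matches it up to logarithms.

## Methodology

### Problem statement

We use the gene regulation model of [1]. Gene $i$ is transcribed at rate $g_i(x)\ge0$ and degraded at rate $\ell_ix_i$, with $\ell_i>0$. At time zero, an *induction* adds a constant $\delta_i\ge 0$ to its transcription rate:

$$X_i\xrightarrow{\ g_i(x)+\delta_i\ }X_i+1,\qquad X_i\xrightarrow{\ \ell_ix_i\ }X_i-1 .$$

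The marginals on $\mathbb N^d$ obey the chemical master equation (CME). Its diffusion approximation, the chemical Langevin equation (CLE), has force and diffusion tensor

$$f_i=g_i+\delta_i-\ell_ix_i,\qquad D=\tfrac12\operatorname{diag}(g_i+\delta_i+\ell_ix_i). \tag{2}$$

Both forward equations read $\partial_tp_t=(\mathcal L+\delta\cdot B)p_t$, where $\mathcal L$ does not depend on $\delta$ and

$$B_i\psi(x)=\psi(x-e_i)-\psi(x)\ \ \text{(CME)},\qquad B_i=-\partial_i+\tfrac12\partial_i^2\ \ \text{(CLE)}.$$

Functions on $\mathbb N^d$ are extended by zero. A change $h$ in the transcription rates is now invisible when

$$\sum_iB_i(h_i\,p_t)=0\quad\text{for all }t. \tag{3}$$

Equation (3) replaces Eq. (1). We fix any observation time $T>0$.

### A generic induction determines every nonlinear network

**Theorem 1.**

**(a) CME.** *Let $g\ge0$ have at most linear growth, and let $p_0(x)>0$ for every $x\in\mathbb N^d$. Fix $\delta_d\ge0$, possibly zero. For almost every $(\delta_1,\dots,\delta_{d-1})\in(0,\infty)^{d-1}$, the only transcription rates that generate $(p_t)_{0\le t\le T}$ with degradation rates $\ell$ are $g+\delta$.*

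**(b) CLE.** *Let $g$ be smooth on $U=(0,\infty)^d$. Suppose that $p_0$ is proportional on $U$ to $\nu*\mathcal N(0,\sigma^2I)$, where $\sigma>0$ and $\nu$ is a probability measure with $\int e^{-\sum_i y_i}d\nu(y)<\infty$. For almost every $\delta\in(0,\infty)^d$ the following holds. If a solution $p$, smooth on $[0,T]\times U$, also solves a Fokker–Planck equation with an autonomous $C^1$ force and an autonomous diagonal $C^2$ diffusion tensor, then these equal (2) on $U$.*

Part (a) covers a population at its pre-induction steady state whenever $g>0$. Part (b) covers all finite mixtures of nondegenerate Gaussians, however the boundary of $U$ is treated. It identifies the force and the noise together, within a class that contains every noise model compared in the gene-network experiments of [1].

Additive noise behaves differently. Take constant $g$, $\ell_i=1$, $D=I$ and $p_0=\mathcal N(g,I)$. The mean moves along $\delta$ and the covariance stays fixed. Thus $h=J(x-g)$ solves (1) for every skew-symmetric $J$ with $J\delta=0$. When $d\ge3$, no induction identifies the force.

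The next examples show that Theorem 1(a) is sharp.

**Proposition 2.** *Let $g$ be constant and positive. In each case below, a different network with positive bounded transcription rates has the same CME marginals at all times.*

1. *The population starts at steady state, and two genes are not induced.*
2. *There are three genes with $\ell_i=1$, all cells start with no transcripts, and $\delta$ is arbitrary.*
3. *There are three genes with $\ell_i=1$, the population starts at steady state, and $\delta$ is proportional to $g$.*

So $d-1$ cannot be lowered, positivity of $p_0$ cannot be dropped, and "almost every" cannot become "every". In cases 2 and 3, the hidden network is a three-gene cycle of activation and repression. Both results are proved in Appendix A.

### Analytical case study: linear networks

Now let $x$ denote concentrations in a volume $V\ge1$. The transcription rates are $V(b+\delta+Wx)_i$ and the degradation rates are $V\ell_ix_i$. Put $L=\operatorname{diag}(\ell)$ and $\Omega=W-L$. The mean $m_t$ and covariance $\Sigma_t/V$ satisfy

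$$\dot m_t=b+\delta+\Omega m_t,\qquad \dot\Sigma_t=\Omega\Sigma_t+\Sigma_t\Omega^T+\operatorname{diag}(\dot m_t+2Lm_t). \tag{4}$$

These equations are exact for the CME when $b$ and $W$ are nonnegative. For signed $W$ they define the linear noise approximation, $p_t=\mathcal N(m_t,\Sigma_t/V)$. The population starts at its pre-induction steady state:

$$b+\Omega m_0=0,\qquad \Omega\Sigma_0+\Sigma_0\Omega^T+2\operatorname{diag}(Lm_0)=0. \tag{5}$$

*Uniqueness from two snapshots.* The moments of one steady state do not determine $\Omega$ when $d\ge2$. We can add $J\Sigma_0^{-1}$ for any skew-symmetric $J$, and adjust $b$. The steady state reached after induction removes this freedom.

**Theorem 3.** *Let $\Omega$ have eigenvalues with negative real parts, and let $m_0$ have positive entries. For almost every $\delta$, the stationary moments $(m_0,\Sigma_0)$ and $(m_\infty,\Sigma_\infty)$ determine $\Omega$ among linear networks with the same $L$. The value of $\delta$ need not be known.*

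Recovering a matrix by jointly diagonalizing covariances is a familiar device [4, 11, 12]. The new point, proved in Appendix B, is that molecular noise generically gives the required distinct eigenvalues for *every* stable network.

*The number of cells.* We now observe $N$ independent cells in total, with $L$, $V$ and $\delta\in[1,2]^d$ known. We write $\|\cdot\|$ for the operator norm and define the error per gene as

$$\mathcal R=d^{-1}\,\mathbb E\|\hat\Omega-\Omega\|_F^2\ \le\ \mathbb E\|\hat\Omega-\Omega\|^2 .$$

For $M\ge1$, call a time course *$M$-regular* if its moments obey (4) and (5), and

$$\|\Omega\|\le M,\qquad\|L\|\le M,\qquad M^{-1}I\preceq\Sigma_0\preceq MI,$$

$$\big\|\sqrt V\,a\cdot(x-m_t)\big\|_{L^\beta(p_t)}\le M\beta\quad\text{for all unit vectors }a,\ \beta\ge2,\ t\in[0,1].$$

The last condition holds for Gaussian marginals with $\Sigma_t\preceq M^2I$. Define

$$\Delta=\operatorname{diag}(\delta),\qquad H=\Delta^{-1/2}\Sigma_0\Delta^{-1/2}.$$

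The time course has *gap* $\eta>0$ if consecutive eigenvalues of $H$ differ by at least $\eta$. Necessarily $\eta\le M/(d-1)$.

**Theorem 4 (lower bound).** *Let $d\ge4$, $V\ge1$ and $\delta\in[1,2]^d$. There is a finite family of 3-regular Gaussian time courses, with $L=\Sigma_0=I$ and a common mean path, on which every estimator satisfies*

$$\max\mathcal R\ \ge\ \frac1{14}\min\Big\{1,\frac{d^2}{784N}\Big\}.$$

*For $0<\eta\le1/(4d)$ and $\delta_i=1+4\eta i$, there is such a family with gap $\eta$ on which*

$$\max\mathcal R\ \ge\ \frac17\min\Big\{1,\frac1{576\,\eta^2N}\Big\}.$$

*Both bounds hold even if each sampling time is chosen adaptively in $[0,\infty)$.*

**Theorem 5 (upper bound).** *Let $N\ge d\ge4$. The estimator in Materials and Methods uses $O(\log^2N)$ equally spaced snapshots in $[0,1]$ and has the following properties.*

**(a)** *For every $M$-regular time course with gap $\eta$,*

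$$\mathbb E\|\hat\Omega-\Omega\|^2\le C_M\frac{(\log N)^{18}}{\eta^2N}.$$

**(b)** *Fix $\Sigma_0$, $N$ and $\alpha\in(0,1)$. There is a set of inductions in $[1,2]^d$, of volume at least $1-\alpha$, such that every $M$-regular time course with this $\Sigma_0$ and with $\delta$ in the set satisfies*

$$\mathcal R\le C_{M,\alpha}\frac{d\,(\log N)^{10}}{\sqrt N}.$$

For $M\ge3$ and $\eta\le1/(4d)$, the minimax squared error at gap $\eta$ is therefore $\min\{1,1/(\eta^2N)\}$, up to logarithms. For $\Sigma_0=I$, Theorems 4 and 5(b) concern the same class of networks. For most inductions, order $d^2$ cells are thus necessary, and up to logarithms sufficient, to reach a small fixed error per gene. The proofs are in Appendices C and D.

## Discussion

Under additive noise, inducing a linear network only translates its steady-state distribution. Under molecular noise, the new transcripts also add variance, independently to each gene. Equations (4) and (5) give

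$$\dot\Sigma_0=\operatorname{diag}(\delta).$$

This perturbation has full rank, and its relaxation probes every direction of the network. Its size relative to the existing fluctuations does not depend on $V$, so the information persists at large volumes.

Molecular noise therefore does more than correct a bias in the fitted force. With $D=I$, all the networks in Theorem 4 have identical marginals. With molecular noise and a typical induction, they can be estimated from about $d^2$ cells, and no version of PFI or any other method can use substantially fewer.

Our results have several limits. The induction is additive and acts on all genes, or all but one. We do not model proteins or measurement noise. Theorem 1 concerns exact marginals and gives no rate. Theorem 4 is proved in the linear noise approximation, and higher cumulants of the CME may carry more information at small $V$. The logarithmic factors are not optimized, and Theorem 5(b) matches the lower bound in the threshold $d^2$ but not in the decay beyond it. We have not shown that PFI itself attains the upper bounds.

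## II. Materials and Methods

### A. Two linear equations for the network

Write $\Omega_*=\Delta^{-1/2}\Omega\Delta^{1/2}=S+A$, with $S$ symmetric and $A$ skew-symmetric. Since $\dot m_0=\delta$ and $\dot\Sigma_0=\Delta$, differentiating (4) at zero gives

$$S=\tfrac12\Delta^{-1/2}\big[\ddot\Sigma_0-\operatorname{diag}(\ddot m_0+2L\delta)\big]\Delta^{-1/2}. \tag{6}$$

With $R=2\Delta^{-1}\operatorname{diag}(Lm_0)$, Eq. (5) becomes

$$R+SH+HS+AH-HA=0. \tag{7}$$

### B. The estimator

Put $n=\lceil\log N\rceil$, $K=2n^2$, $t_k=k/K$ and $\varepsilon=n^8/\sqrt N$. Choose weights such that

$$\sum_{k=0}^Kw_kQ(t_k)=Q''(0)\ \text{ for all polynomials of degree}\le n,\qquad \sum_k|w_k|\le8n^4. \tag{8}$$

Appendix D shows that they exist. If $N<K+1$, return zero. Otherwise:

1. Sample $\lfloor N/(K+1)\rfloor$ cells at each $t_k$. Compute the empirical mean and $V$ times the empirical covariance.
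2. Apply the weights to estimate $\ddot m_0$ and $\ddot\Sigma_0$. Substitute in (6) to obtain $\hat S$. Form $\hat H$ and $\hat R$ from the snapshot at time zero.
3. In an orthonormal eigenbasis of $\hat H$, with increasing eigenvalues $\hat\mu_i$, set
$$\hat A_{ij}=\frac{\hat R_{ij}+(\hat\mu_i+\hat\mu_j)\hat S_{ij}}{\hat\mu_i-\hat\mu_j}$$
if $|\hat\mu_i-\hat\mu_j|>64n\varepsilon$. Set the other entries to zero.
4. Return $\Delta^{1/2}(\hat S+\hat A)\Delta^{-1/2}$, with its singular values clipped at $M$.

### C. An eigenvalue-counting estimate

We use the generalized Minami estimate of Combes, Germinet and Klein [13, Theorem 2.3]. Let $H_0$ be a fixed symmetric $d\times d$ matrix, and let $\omega_i$ be independent with densities bounded by $\rho$. If $Z$ counts the eigenvalues of $H_0+\operatorname{diag}(\omega)$ in a fixed interval of length $s$, then

$$\mathbb E[Z(Z-1)\cdots(Z-k+1)]\le(\rho sd)^k\qquad(k\ge1). \tag{9}$$

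## Appendix A: Identifiability of nonlinear networks

### 1. Reduction to pure transcription

We show that the terms of the forward equation at a given state are linearly independent functions of time. Yu and Li [5] use this criterion, and verify it through Taylor coefficients by varying $p_0$. Since our $p_0$ is fixed, we use the dependence on $\delta$ instead.

**Lemma 6.** *Let $\phi_1,\dots,\phi_r$ be point evaluations, or spatial derivatives at a point in the CLE case. Let $\delta$ range over the positive orthant of a coordinate subspace. Suppose that, for some $\theta$ in that subspace, the $r$ sequences $\big(\phi_j((\theta\cdot B)^np_0)\big)_{n\ge0}$ are linearly independent. Then, for almost every $\delta$, the functions $t\mapsto\phi_j(p_t)$ are linearly independent on $[0,T]$.*

*Proof.* Choose $n_1,\dots,n_r$ with $\det[\phi_j((\theta\cdot B)^{n_k}p_0)]\ne0$. Repeated use of the forward equation gives

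$$\det\big[\partial_t^{n_k}\phi_j(p_t)|_{t=0}\big]=\det\big[\phi_j((\mathcal L+\delta\cdot B)^{n_k}p_0)\big].$$

For the CME, the differentiation is valid because each equation involves finitely many states. The right side is a polynomial in $\delta$. Its homogeneous part of degree $\sum_kn_k$ is nonzero at $\theta$. It therefore vanishes only on a null set. ∎

The hypothesis no longer involves the network.

### 2. Proof of Theorem 1(a)

Absorb $\delta_d$ into $g_d$. Fix $x$, and let $I=\{i_1<\dots<i_k\}$ be the set of indices $i<d$ with $x_i\ge1$. For $z_d=0$,

$$e^{z\cdot B}p_0(x)=e^{-\sum_i z_i}P(z),\qquad P(z)=\sum_{0\le a\le x,\ a_d=0}p_0(x-a)\frac{z^a}{a!}.$$

Replacing $x$ by $x-e_i$, for $i\in I$, replaces $P$ by $\partial_iP$.

Take $\theta_i=\Lambda^{-i}$ for $i<d$. We claim that $P(s\theta)$ and $(\partial_iP)(s\theta)$, $i\in I$, are linearly independent polynomials in $s$ when $\Lambda$ is large. This is clear if $I$ is empty. Otherwise, suppose

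$$cP(s\theta)+\sum_{i\in I}c_i(\partial_iP)(s\theta)=0.$$

The highest power of $s$ gives $c=0$. Let $P_j$ be the homogeneous part of $P$ of degree $x_{i_1}+\dots+x_{i_j}$. Comparing powers of $s$ gives $\sum_ic_i\partial_iP_j(\theta)=0$ for $1\le j\le k$.

All coefficients in the sum defining $P$ are positive. As $\Lambda\to\infty$, the value $P_j(\theta)$ is dominated by the unique monomial that minimizes $\sum_i ia_i$. Its exponent equals $x$ on $i_1,\dots,i_j$ and vanishes elsewhere. Hence

$$\frac{\theta_{i_l}\,\partial_{i_l}P_j(\theta)}{P_j(\theta)}\longrightarrow x_{i_l}\mathbf 1_{\{l\le j\}}.$$

The limiting matrix is triangular and invertible. So all $c_i$ vanish for large $\Lambda$, which proves the claim.

Apply Lemma 6 at each of the countably many states. For almost every $\delta$ and every $x$, the functions $p_t(x)$ and $p_t(x-e_i)$, $i\in I$, are independent. Let $h$ be the difference of two rate vectors that generate these marginals. Equation (3) reads

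$$\sum_ih_i(x-e_i)\,p_t(x-e_i)=\Big(\sum_ih_i(x)\Big)p_t(x).$$

We argue by induction on the slices $\{x_d=j\}$. The term $i=d$ on the left vanishes, either because $j=0$ or by the induction hypothesis. Independence gives $h_i(x-e_i)=0$ for $i\in I$, and $\sum_ih_i(x)=0$. Letting $x$ range over the slice, the first identity gives $h_i=0$ there for $i<d$. The second then gives $h_d=0$. ∎

### 3. Proof of Theorem 1(b)

Let $\varphi_v$ be the centered Gaussian density of variance $v$ on $\mathbb R$. Completing the square shows that $e^{-\sum_i x_i}p_0=\nu'*\mathcal N(0,\sigma^2I)$ on $U$, for a finite nonzero positive measure $\nu'$. Define

$$u(z,x)=\int\prod_i\varphi_{\sigma^2+z_i}(x_i-y_i)\,d\nu'(y),\qquad \psi(z,x)=e^{\sum_i(x_i-z_i/2)}u(z,x).$$

Then $\psi(0,\cdot)=p_0$ and $\partial_{z_i}\psi=B_i\psi$. Below, $\partial_i$ acts on $x$.

Along a ray $z=s\theta$ with $\theta>0$, these functions and their spatial derivatives are analytic in $s\ge0$. At fixed $x$, the list $(\partial_i\psi,\partial_i^2\psi,\psi)$ is an invertible linear transform of $(\partial_iu,\partial_i^2u,u)$, times a common positive factor. To apply Lemma 6, it suffices to prove that the latter $2d+1$ functions of $s$ are independent.

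Take $\theta_i=\Lambda^{-i}$. Form a square matrix by evaluating them at $s=\tau\Lambda^k$, with $\tau\in\{1,2\}$ for $1\le k\le d$, and $\tau=1$ for $k=d+1$. Multiply each row by $\prod_{i<k}\sqrt{2\pi(\sigma^2+z_i)}$.

As $\Lambda\to\infty$, each rescaled Gaussian factor with $i<k$ tends boundedly to 1, and its derivatives tend uniformly to 0. By dominated convergence, the row tends to the corresponding list of derivatives of

$$u_{k,\tau}(x)=\int\varphi_{\sigma^2+\tau}(x_k-y_k)\prod_{i>k}\varphi_{\sigma^2}(x_i-y_i)\,d\nu'(y).$$

For $k=d+1$ this function is the constant $\nu'(\mathbb R^d)$. Since $u_{k,\tau}$ does not depend on $x_i$ for $i<k$, the limiting matrix is block triangular. Its determinant is $\nu'(\mathbb R^d)\prod_k\Gamma_k(x)$, where

$$\Gamma_k=\partial_ku_{k,1}\,\partial_k^2u_{k,2}-\partial_ku_{k,2}\,\partial_k^2u_{k,1}.$$

Each $\Gamma_k$ is analytic on $\mathbb R^d$. With the other coordinates fixed, it is the Wronskian of two analytic functions of $x_k$. Their Fourier transforms are

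$$\mathrm i\xi\, e^{-(\sigma^2+\tau)\xi^2/2}\hat\rho(\xi),\qquad\tau=1,2,$$

where $\rho$ is a finite nonzero positive measure. As $\hat\rho\ne0$ near zero, the two functions are independent. Hence $\Gamma_k$ is not identically zero, and $\prod_k\Gamma_k\ne0$ on an open dense set.

Apply Lemma 6 on a countable dense subset of this set in $U$. For almost every $\delta$, the functions $p_t,\partial_ip_t,\partial_i^2p_t$ of time are independent at each of these points. Suppose a second model differs by $h$ in the force and by $\operatorname{diag}(\gamma)$ in the diffusion. Subtracting the two equations gives

$$\sum_i\gamma_i\,\partial_i^2p_t+\sum_i(2\partial_i\gamma_i-h_i)\,\partial_ip_t+\sum_i(\partial_i^2\gamma_i-\partial_ih_i)\,p_t=0.$$

Thus $\gamma_i=0$ and $h_i=2\partial_i\gamma_i$ on a dense set. By continuity, $\gamma=0$ and then $h=0$. ∎

### 4. Proof of Proposition 2

In each case we give a nonzero, finitely supported solution $h$ of (3). A small multiple keeps the rates positive. Uniqueness for the CME with bounded transcription rates then gives equal marginals.

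In case 1, let genes 1 and 2 be uninduced. They are independent of the others and keep their stationary law $\pi(x_1,x_2)>0$. For a nonzero finitely supported $\psi$ on $\mathbb N^2$, put

$$h_1=B_2\psi/\pi,\qquad h_2=-B_1\psi/\pi,\qquad h_i=0\quad(i>2).$$

Equation (3) holds because $B_1$ and $B_2$ commute.

In cases 2 and 3, put $a=g+\delta$. The marginals are products of Poisson laws with means $s_ta_i$, where $s_t>0$ for $t>0$. With indices modulo 3, set

$$h_i(x)=\chi(x_1+x_2+x_3)\Big(\frac{x_{i+1}}{a_{i+1}}-\frac{x_{i+2}}{a_{i+2}}\Big),$$

where $\chi$ is the indicator of $\{0,\dots,j\}$ for any $j\ge1$. Then $\sum_ih_i=0$. Since $p_t(x-e_i)=p_t(x)x_i/(s_ta_i)$, the sum $\sum_ih_i(x-e_i)p_t(x-e_i)$ is a multiple of

$$\sum_i\frac{x_i}{a_i}\Big(\frac{x_{i+1}}{a_{i+1}}-\frac{x_{i+2}}{a_{i+2}}\Big)=0.$$

This proves (3). ∎

## Appendix B: Proof of Theorem 3

Let $G(v)$ be the unique solution of $\Omega G+G\Omega^T+\operatorname{diag}(v)=0$. It is symmetric and linear in $v$. With $v_0=2Lm_0$,

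$$\Sigma_0=G(v_0)\succ0,\qquad \Sigma_\infty=G(v_0-2L\Omega^{-1}\delta).$$

We first show that the homogeneous polynomial $Q(v)=\det G(v)$ has no repeated factor.

The roots of $\mu\mapsto Q(e_i-\mu v_0)$ are real, and the multiplicity of each equals $\dim\ker G(e_i-\mu v_0)$. At a multiple root, this kernel contains a vector $y\ne0$ with $y_i=0$. Multiplying the Lyapunov equation by $y^T$ and $y$ gives $\mu\,y^T\operatorname{diag}(v_0)y=0$. So the only possible multiple root is zero.

Suppose that $Q_1^2$ divides $Q$, with $Q_1$ homogeneous of degree $k\ge1$. Then $Q_1(v_0)\ne0$, and every root of $Q_1(e_i-\mu v_0)$ is zero. Hence

$$Q_1(e_i-\mu v_0)=(-\mu)^kQ_1(v_0).$$

By homogeneity, $Q_1(v_0+se_i)=Q_1(v_0)$ for all $s$ and $i$. Thus $\nabla Q_1(v_0)=0$. This contradicts Euler's identity, $v_0\cdot\nabla Q_1(v_0)=kQ_1(v_0)$.

Choose linear coordinates with $v_0$ as the last basis vector. The leading coefficient of $Q$ in the last variable is the constant $Q(v_0)\ne0$. Since $Q$ has no repeated factor, Gauss's lemma shows that its discriminant in that variable is a nonzero polynomial. The map $\delta\mapsto v_0-2L\Omega^{-1}\delta$ is an affine bijection. Therefore $\det(\Sigma_\infty-\mu\Sigma_0)$ has distinct roots $\mu_1,\dots,\mu_d$ for almost every $\delta$.

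Every steady state obeys $\Omega\Sigma+\Sigma\Omega^T=-2\operatorname{diag}(Lm)$. So the difference $Z$ of two compatible matrices satisfies $Z\Sigma+\Sigma Z^T=0$ for both $\Sigma_0$ and $\Sigma_\infty$. Choose $P$ with $P\Sigma_0P^T=I$ and $P\Sigma_\infty P^T=\operatorname{diag}(\mu_i)$. Then $PZP^{-1}$ is skew-symmetric and commutes with $\operatorname{diag}(\mu_i)$. It must vanish. ∎

## Appendix C: Proof of Theorem 4

We hide rotations among genes with similar induction strengths and apply Assouad's method [14]. Suppose there are $k$ disjoint blocks of four genes, in each of which $\delta$ varies by at most $w>0$.

**The family.** In block $a$, choose orthonormal vectors $y_a,y_a'$ orthogonal to the restrictions of both $\mathbf 1$ and $\delta$. Put

$$J_a=y_ay_a'^T-y_a'y_a^T,\qquad\kappa=\min\Big\{1,\frac1{2w\sqrt N}\Big\}.$$

For $\xi\in\{\pm1\}^k$, take

$$W=\kappa\sum_a\xi_aJ_a,\qquad\Omega=-I+W,\qquad b=m_0=\mathbf 1,\qquad L=\Sigma_0=I.$$

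The matrix $W$ is skew-symmetric and annihilates $\mathbf 1$ and $\delta$. Hence (5) holds, $\|\Omega\|\le\sqrt2$, $\|e^{\Omega t}\|=e^{-t}$, and

$$m_t=\mathbf 1+(1-e^{-t})\delta\quad\text{for every }\xi.$$

The matrix $\Sigma_t-I$ starts at zero and solves the Lyapunov differential equation with source $(2-e^{-t})\Delta$. This source lies between $0$ and $4I$, so $I\preceq\Sigma_t\preceq3I$. The Gaussian time course is therefore 3-regular.

**The information in one cell.** The block-diagonal matrix $X_t=\Sigma_t-\operatorname{diag}(m_t)$ satisfies

$$\dot X_t=\Omega X_t+X_t\Omega^T+(1-e^{-t})(W\Delta-\Delta W),\qquad X_0=0.$$

The entries of $J_a\Delta-\Delta J_a$ are $(J_a)_{ij}(\delta_j-\delta_i)$, so its Frobenius norm is at most $\sqrt2\,w$. Each block of $X_t$ thus has Frobenius norm at most $\kappa w/\sqrt2$.

Flipping one sign changes only one block. The two resulting covariances obey $\|\Sigma_t^+-\Sigma_t^-\|_F\le\sqrt2\,\kappa w$. The means agree, so the sum of the two Kullback–Leibler divergences between the marginals is

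$$\tfrac12\big\|(\Sigma_t^+)^{-1/2}(\Sigma_t^+-\Sigma_t^-)(\Sigma_t^-)^{-1/2}\big\|_F^2\le\kappa^2w^2.$$

This holds for all $t$ and $V$. By the chain rule, the divergence for $N$ adaptively timed cells is at most $N\kappa^2w^2\le1/4$. By Pinsker's inequality, the total variation distance is less than $1/2$.

**The error.** The two versions of the block of $\Omega$ are at squared Frobenius distance $8\kappa^2$. For any estimate, the two squared errors sum to at least $4\kappa^2$. The average of their expectations is therefore at least $2\kappa^2(1-\mathrm{TV})\ge\kappa^2$. Averaging over $\xi$ and summing over blocks gives

$$\max_\xi\mathcal R\ \ge\ \frac kd\min\Big\{1,\frac1{4w^2N}\Big\}.$$

For general $\delta$, sort its entries and form $\lfloor d/4\rfloor\ge d/7$ consecutive blocks. Their widths sum to at most 1, so at least half have width at most $14/d$. Taking $k\ge d/14$ and $w=14/d$ gives the first bound.

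For $\delta_i=1+4\eta i$, take all the blocks and $w=12\eta$. The eigenvalues $1/\delta_i$ of $H$ are separated by at least $\eta$. This gives the second bound. ∎

## Appendix D: Proof of Theorem 5

Constants $C$ depend only on $M$, and also on $\alpha$ in part (b). Since $\|\hat\Omega-\Omega\|\le2M$, we may assume that $N$ exceeds any such constant. Clipping gives a nearest point of the ball $\{\|\cdot\|\le M\}$ in both the operator and Frobenius norms, so it at most doubles the error. It therefore suffices to bound $\hat S-S$ and $\hat A-A$.

### 1. Sampling and discretization errors

For a polynomial of degree at most $n$ on $[0,1]$, Markov's polynomial inequality gives $\|Q'\|_\infty\le2n^2\|Q\|_\infty$. Every point is within $1/(4n^2)$ of a grid point, so $\|Q\|_\infty\le2\max_k|Q(t_k)|$. Consequently

$$|Q''(0)|\le8n^4\max_k|Q(t_k)|.$$

The Hahn–Banach theorem now gives the weights (8).

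For $j\ge1$ we have $m_t^{(j)}=\Omega^{j-1}e^{\Omega t}\delta$. Also $\|\Sigma_t\|\le4M^2$ on $[0,1]$, and (5) gives $\|\operatorname{diag}(Lm_0)\|\le M^2$. Differentiating (4) repeatedly yields

$$\|m_t^{(j)}\|+\|\Sigma_t^{(j)}\|\le\sqrt d\,C^j\qquad(j\ge1,\ 0\le t\le1).$$

The Taylor remainders of order $n$ are at most $\sqrt d\,C^{n+1}/(n+1)!$. This is at most $1/N$ for large $N$, since $d\le N\le e^n$. The discretization errors in $\ddot m_0$ and $\ddot\Sigma_0$ are therefore at most $8n^4/N$.

By the Marcinkiewicz–Zygmund inequality, an average of $n'$ independent centered copies of $Y$ has $L^\beta$ norm at most $C\sqrt{\beta/n'}\,\|Y\|_{L^\beta}$. Here $n'=\lfloor N/(K+1)\rfloor\ge N/(Cn^2)$.

Take $\beta=5n$ and fixed unit vectors $a,a'$. By the tail condition, the empirical errors in $a\cdot m_{t_k}$ and $a^T\Sigma_{t_k}a'$ have $L^\beta$ norm at most $C\beta^{5/2}/\sqrt{n'}$. Centering at the empirical mean contributes $C\beta^3/n'$, which is of no larger order. Each error is thus at most $Cn^{7/2}/\sqrt N$, except with probability $e^{-\beta}\le N^{-5}$.

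Put $E=\hat H-H$, and fix an orthonormal eigenbasis of $H$. In this basis, the entries of

$$E,\qquad\Omega_*E,\qquad\hat S-S,\qquad\hat R-R \tag{10}$$

are combinations of $O(d^2K)$ such errors, for deterministic vectors of bounded norm, plus discretization errors. For the diagonal terms we use $a^T\operatorname{diag}(y)a'=\sum_ia_ia_i'y_i$. A union bound shows that, with probability at least $1-1/N$, all these entries are bounded by

$$Cn^{15/2}/\sqrt N\le\varepsilon.$$

We work on this event. Its complement adds at most $4M^2/N$ to either risk.

### 2. Perturbation of the eigenbasis

At $N\approx d^2$, the norm $\|E\|$ can far exceed the eigenvalue gaps. We therefore use an entrywise argument, in the spirit of the relative perturbation bounds of [15]. Write $\mu_1\le\dots\le\mu_d$ for the eigenvalues of $H$.

**Lemma 7.** *Suppose that every interval $[z,z+\eta)$ contains at most $q$ eigenvalues of $H$, and that the entries of $E$ in the eigenbasis of $H$ are bounded by $\varepsilon$. Put $r=8q\varepsilon$, and assume $r\log(ed)\le\eta$. Then $|\hat\mu_j-\mu_j|\le r$ for all $j$. Moreover, any matrix with entries bounded by $\varepsilon$ in the eigenbasis of $H$ has entries bounded by $r$ in the eigenbasis of $\hat H$.*

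*Proof.* For real $z$, put $\zeta_k=\max\{|\mu_k-z|,r\}$. Group the eigenvalues into intervals of length $\eta$ on each side of $z$. At most $d$ intervals are occupied, so

$$\varepsilon\sum_k\frac1{\zeta_k}\le\frac{2q\varepsilon}r+\frac{2q\varepsilon\log(ed)}\eta\le\frac12.$$

For a vector with coordinates $c$ in the eigenbasis of $H$, Cauchy–Schwarz gives

$$|c^TEc|\le\varepsilon\|c\|_1^2\le\tfrac12\sum_k\zeta_kc_k^2.$$

With $z=\mu_j-r$, it follows that $\hat H-z$ is positive on the span of eigenvectors $j,\dots,d$ of $H$. With $z=\mu_j+r$, it is negative on the span of eigenvectors $1,\dots,j$. The min–max principle gives the first claim.

Now let $c$ be a unit eigenvector of $\hat H$ with eigenvalue $z$. Then $|z-\mu_k||c_k|\le\varepsilon\|c\|_1$. At most $2q$ indices have $|\mu_k-z|<r$, and they contribute at most $\sqrt{2q}$ to $\|c\|_1$. The others contribute at most $\|c\|_1/2$. Hence $\|c\|_1\le\sqrt{8q}$, which gives the second claim. ∎

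By (7),

$$
\begin{aligned}
F&:=\hat R+\hat S\hat H+\hat H\hat S+A\hat H-\hat HA\\
&=(\hat R-R)+(\hat S-S)\hat H+\hat H(\hat S-S)+\Omega_*E+E\Omega_*^T.
\end{aligned}
$$

Suppose Lemma 7 applies with $\eta\le M$. Then $|\hat\mu_i|\le2M$, and the bounds on (10) give $|F_{ij}|\le Cr$ in the eigenbasis of $\hat H$. For each pair retained by the estimator,

$$|\hat A_{ij}-A_{ij}|=\frac{|F_{ij}|}{|\hat\mu_i-\hat\mu_j|}\le\frac{Cr}{|\hat\mu_i-\hat\mu_j|}. \tag{11}$$

The diagonal entries of both $A$ and $\hat A$ vanish.

### 3. Proof of part (a)

If $200n\varepsilon>\eta$, the claim follows from $\|\hat\Omega-\Omega\|\le2M$. Otherwise Lemma 7 applies with $q=1$, since $\log(ed)\le2n$. It gives $|\hat\mu_i-\hat\mu_j|\ge\eta|i-j|/2$, so every pair $i\ne j$ is retained. Bounding the operator norm by the largest row and column sums in (11),

$$\|\hat A-A\|\le C\varepsilon\log(ed)/\eta.$$

Also $\|\hat S-S\|\le d\varepsilon\le C\varepsilon/\eta$. The total error is at most $Cn^9/(\eta\sqrt N)$. ∎

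### 4. Proof of part (b)

If $32n^2\varepsilon d>1$, the claim again follows from the bound $2M$. Assume otherwise, and put $r=16n\varepsilon$. Draw $\delta$ uniformly from $[1,2]^d$. The spectrum of $H$ lies in $[1/(2M),M]$.

**Counting eigenvalues.** By Sylvester's law of inertia, the number of eigenvalues of $H$ below $z$ equals the number of negative eigenvalues of $\Sigma_0-z\Delta$. Since $\Delta\preceq2I$, the number $Z$ in $[z,z+s)$ is at most the number of eigenvalues of $\Sigma_0-z\Delta$ in $[0,2s)$. For $z\ge1/(2M)$, the variables $-z\delta_i$ have densities at most $2M$. Thus (9) gives

$$\mathbb E[Z(Z-1)\cdots(Z-k+1)]\le(4Mds)^k. \tag{12}$$

Cover $[1/(2M),M]$ by at most $Md+1$ consecutive half-open intervals of length $1/d$. By (12), the probability that one contains $n$ or more eigenvalues is at most $(Md+1)(4M)^n/n!$. This is below $\alpha/2$ for large $N$. Outside that event, every interval $[z,z+1/d)$ contains at most $2n$ eigenvalues.

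Next, for $s\le M$, cover the same range by at most $M/s+1$ intervals of length $2s$, with left endpoints spaced by $s$. Any two eigenvalues within distance $s$ lie in a common interval. Equation (12) with $k=2$ gives

$$\mathbb E\,\#\{(i,j):i\ne j,\ |\mu_i-\mu_j|\le s\}\le Cd^2s.$$

For $s>M$ this is trivial. Summing over the scales $s=2^lr$, $l\ge0$, shows that

$$Y:=\sum_{i\ne j}\min\Big\{1,\frac{r^2}{(\mu_i-\mu_j)^2}\Big\}\quad\text{satisfies}\quad\mathbb EY\le Cd^2r.$$

After enlarging $C$, we have $Y\le Cd^2r$ except with probability $\alpha/2$. These two conditions define the required set of inductions. They involve the network only through $\Sigma_0$.

**Bounding the error.** Fix $\delta$ in this set. Lemma 7 applies with $\eta=1/d$ and $q=2n$, and the estimator's threshold equals $4r$.

A retained pair has $|\hat\mu_i-\hat\mu_j|>4r$, and so $|\mu_i-\mu_j|\le\frac32|\hat\mu_i-\hat\mu_j|$. By (11), its squared error is at most $C$ times its term in $Y$.

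A discarded pair has $|\mu_i-\mu_j|\le6r$, so its term in $Y$ is at least $1/36$. Its squared error is $A_{ij}^2\le2M^2$.

Hence $\|\hat A-A\|_F^2\le CY$. Together with $\|\hat S-S\|_F^2\le d^2\varepsilon^2$, this gives

$$\mathcal R\le C\big(dr+d\varepsilon^2+N^{-1}\big)\le C\,\frac{d\,n^{10}}{\sqrt N}.$$

This proves part (b). ∎
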